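\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CH}{\mathbf{C}^H}
\renewcommand{\DH}{\mathbf{D}^H}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\epsi}{\varepsilon}
\newcommand{\mean}[1]{\langle #1 \rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sharp resolution limits for auxetic materials,\\
with applications to the realization of extremal elastic tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
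\maketitle

\begin{abstract}
We study how close to $-1$ the Poisson ratio of a porous material can be brought at a finite resolution.
The materials are connected periodic sets of unit cubes made of one isotropic, linearly elastic solid, with at most $n$ cubes along each side of the periodicity cell.
The objective is the largest Poisson ratio $\nu^*$ over all directions.
In three dimensions, the least value of $1+\nu^*$ is of exact order $n^{-6}$, and this order is reached with a shear modulus bounded away from zero.
Cells with three mirror planes, parallel to their faces, cannot do better than order $n^{-2}$.
The same construction realizes, within a constant factor, every three-dimensional elastic tensor with eigenvalues between $n^{-6}$ and $1$; here too the exponent is optimal.
In the plane, the exact order is $n^{-2}$ among designs whose shear modulus exceeds a small fixed constant, and $(n\log n)^{-2}$ among designs invariant under a quarter turn.
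The planar problem with neither restriction is left open.
\end{abstract}

Keywords: auxetic materials, homogenization, optimization of microstructures, minimum feature size, pentamode materials, porous materials

\section{Introduction}

Barbarosie, Lopes and Toader \cite{BLT} design auxetic materials by a minimax method: they deform the holes of a perforated plane so as to decrease the largest Poisson ratio over many directions.
They reach values near $-0.9$, observe that the optimizer tends to sever the solid, and name three-dimensional microstructures as a next step.
Their observation suggests that the thickness of the ligaments is what limits the Poisson ratio.
We ask for the optimal value of their problem when no ligament may be thinner than $1/n$ of the period.
This restriction is modelled by drawing the cell on a grid of $n^d$ cubes.

With no restriction on thickness, much is known.
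Poisson ratios can approach $-1$ \cite{Mil92}, and every elastic tensor can be obtained from a sufficiently stiff and a sufficiently soft material \cite{MC95}.
After the partial description in \cite{MBH17}, Bogdan \cite{Bog26} has described the closure of the effective tensors of a solid with voids, and Chen \cite{Che26} has given explicit honeycombs with vanishing bulk modulus and nearly full shear modulus.
These constructions use ever thinner features, and they do not tell what is the best that can be done at a given resolution.
For particular lattices the dependence on thickness has been computed \cite{Buc14,Mar12}.
A bar of thickness one and length $n$ is $n^2$ times softer in bending than in tension, so one expects the ratio of soft to stiff moduli to stop at $n^{-2}$.
We know of no earlier sharp bound valid for all geometries of a given resolution.
It turns out that the expected exponent is correct for stiff planar materials and wrong in space.

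Section~\ref{sec:problem} sets up the problem and states the results.
Section~\ref{sec:lower} proves the lower bounds.
The idea is that a material can dilate only if rotation varies along every closed load path, and that a long lever arm is the only way to make this variation small.

Section~\ref{sec:space} builds the optimal materials in space.
They consist of rods which wind about $n^2$ times through the periodicity cell without touching.
Section~\ref{sec:plane} treats the plane, where rods cannot cross and the bound for quarter-turn symmetry is attained by a labyrinth of rotating bodies.
Section~\ref{sec:concl} lists what remains open, and two appendices contain auxiliary proofs.

\section{The design problem}\label{sec:problem}

We write $a\lesssim b$ if $a\le Ab$ with a constant $A$ depending only on the solid, and $a\asymp b$ if $a\lesssim b\lesssim a$.
The letters $c$ and $A$ denote positive constants of this kind.
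Strains $E$ and stresses $\sigma$ are symmetric matrices, $\dev E$ is the trace-free part of $E$, and $I$ is the identity matrix.
Elastic tensors are ordered as quadratic forms, and $\Id$ is the identity tensor.

\subsection{The cellular problem}

Let $d\in\{2,3\}$.
A \emph{voxel} is a closed unit cube with vertices in $\ZZ^d$.
Two voxels are \emph{adjacent} if they share a face of dimension $d-1$.

\begin{definition}
A \emph{design} of period $n$ is a non-empty set of voxels which is invariant under $n\ZZ^d$ and connected for adjacency.
A \emph{superposition} is a finite union of designs of the same period which do not touch each other.
A \emph{symmetry} of a design is an isometry preserving both the design and the grid.
\end{definition}

Let $\Omega$ be the interior of the union of the voxels.
It is filled with a fixed isotropic solid, with positive definite tensor $\mathbf C$.
The homogenized tensor is given by
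\[
\CH E:E=\inf_u\; n^{-d}\int_{\Omega\cap[0,n]^d}\mathbf C e(u):e(u),
\qquad e(u)=\tfrac12(\nabla u+\nabla u^T).
\]
The displacement $u$ is $H^1$ on each voxel, has equal traces on common faces, and satisfies $u(x+k)=u(x)+Ek$ for $k\in n\ZZ^d$.
This is the exact continuum energy, so a contact along an edge or at a corner transmits nothing.
The tensor of a superposition is the sum of the tensors of its parts.

\subsection{Poisson ratios}

The tensor $\CH$ of a design is positive definite (see Lemma~\ref{lem:disc}); let $\DH$ be its inverse.
For orthonormal vectors $v,v'$ put
\[
\nu(v,v')=-\frac{\DH(v\otimes v):(v'\otimes v')}{\DH(v\otimes v):(v\otimes v)},
\qquad \nu^*=\max_{v,v'}\nu(v,v').
\]
Thus $\nu^*$ is the objective of \cite{BLT}, with all directions taken into account.
The bulk modulus $K$ and the least and greatest shear moduli $G$ and $G^+$ are defined by
\[
K=\frac1{\DH I:I}=\min_{\tr E=1}\CH E:E,\qquad
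\frac1{2G}=\max_\sigma \DH\sigma:\sigma,\qquad
2G^+=\max_E\CH E:E,
\]
where both maxima are over trace-free matrices of norm one.
By duality, $2G$ is the largest number such that $\CH E:E\ge 2G|\dev E|^2$ for all $E$.
In particular $G\lesssim1$.

\begin{lemma}\label{lem:poisson}
For every design, $1+\nu^*\gtrsim\min\{1,K/G\}$.
If $\DH I$ is a multiple of $I$, then $1+\nu^*\lesssim K/G$.
\end{lemma}

\begin{proof}
Put $\sigma=v\otimes v$ and $\sigma'=v'\otimes v'$. Then
\begin{equation}\label{eq:nu}
(1+\nu(v,v'))\,\DH\sigma:\sigma=\DH\sigma:(\sigma-\sigma').
\end{equation}
Add the same identity with $v$ and $v'$ exchanged. This gives $1+\nu^*>0$ and
\[
\DH(\sigma-\sigma'):(\sigma-\sigma')\lesssim(1+\nu^*)(1/K+1/G).
\]
A unit trace-free matrix is a combination, with bounded coefficients, of at most two matrices $\sigma-\sigma'$.
So the left-hand side is $\gtrsim1/G$ for some pair, and the first claim follows.
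If $\DH I$ is a multiple of $I$, the right-hand side of \eqref{eq:nu} is $\DH\dev\sigma:(\sigma-\sigma')\lesssim1/G$, while $\DH\sigma:\sigma\ge1/(d^2K)$.
\end{proof}

\subsection{Main results}

In the following statements $n\ge2$.

\begin{theorem}\label{th:space}
Let $d=3$.
\begin{itemize}
\item[(a)] Every design of period $n$ satisfies $1+\nu^*\ge c\,n^{-6}$.
\item[(b)] There is a design of period at most $n$ with $1+\nu^*\le A\,n^{-6}$ and $G\ge c$.
\item[(c)] A design of period $n$ with a mirror plane orthogonal to each coordinate axis satisfies $1+\nu^*\ge c\,n^{-2}$.
\end{itemize}
\end{theorem}

The next result is a version of the theorem of Milton and Cherkaev \cite{MC95} at finite resolution.

\begin{theorem}\label{th:real}
Let $d=3$ and let $\TT$ be an elastic tensor.
\begin{itemize}
\item[(a)] If $n^{-6}\Id\le\TT\le\Id$, there is a design of period at most $n$ with $c\,\TT\le\CH\le A\,\TT$.
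\item[(b)] For each $\epsi\in(0,1)$ there is $A_\epsi$, independent of $n$ and $\TT$, with the following property.
If $A_\epsi n^{-6}\Id\le\TT\le A_\epsi^{-1}\Id$, there is a superposition of period at most $n$ with $(1-\epsi)\TT\le\CH\le(1+\epsi)\TT$.
\item[(c)] Every superposition of period $n$ satisfies $\CH\le A\,n^6\min\{\CH I:I,\;G^+\}\,\Id$.
\end{itemize}
\end{theorem}

By (c), the exponent in (a) and (b) cannot be improved, even for isotropic $\TT$.
For pentamode materials, the largest possible ratio $K/G^+$ is of exact order $n^6$.

\begin{theorem}\label{th:plane}
Let $d=2$.
\begin{itemize}
\item[(a)] Every design of period $n$ satisfies $1+\nu^*\ge c\,G\,n^{-2}$.
There is a design of period at most $n$ with $G\ge c$ and $1+\nu^*\le A\,n^{-2}$.
\item[(b)] Every design of period $n$ invariant under a quarter turn satisfies $1+\nu^*\ge c\,(n\log n)^{-2}$.
There is such a design, of period at most $n$, with $1+\nu^*\le A\,(n\log n)^{-2}$.
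\end{itemize}
\end{theorem}

For bounded $n$, the existence statements are satisfied by the full solid or are vacuous.
We may therefore take $n$ large in the constructions, and replace it by a convenient integer between $n/2$ and $n$.

\subsection{A discrete model}

We identify voxels with their centres, and regard a design as a graph whose edges join adjacent voxels.
For an infinitesimal rigid motion $r(x)=a+Wx$, with $W$ skew-symmetric, put $|r|_x^2=|r(x)|^2+|W|^2$.
Then $|r|_y\le(1+|x-y|)\,|r|_x$.

A \emph{family of strain} $E$ assigns a rigid motion $r_p$ to each vertex $p$, in such a way that
\begin{equation}\label{eq:family}
r_{p+k}(x)=r_p(x-k)+Ek,\qquad k\in n\ZZ^d.
\end{equation}
Its \emph{jump} across an edge $pq$ is $|r_p-r_q|_x$, where $x$ is the midpoint of the edge.
A \emph{weight} is any periodic function $w\ge0$ on the edges; the jumps form a weight.
We write $\mean{w^2}$ for $n^{-d}$ times the sum of $w^2$ over one period, and $w(\gamma)$ for the sum of $w$ along a path $\gamma$.

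\begin{lemma}\label{lem:disc}
For every design, $\CH E:E\asymp\min\mean{w^2}$, the minimum being over the jumps $w$ of all families of strain $E$.
If $r_p$ is the $L^2(p)$ projection of a displacement $u$ onto the rigid motions, the jump across $pq$ is $\lesssim\|e(u)\|_{L^2(p\cup q)}$.
\end{lemma}

A \emph{rod} along a segment $[X,Y]$, of length $L$ and unit direction $b$, is a path $x_0,\dots,x_N$ with $2\le N\asymp L$ and $|x_j-X-\frac jN(Y-X)|\lesssim1$.
Given rigid motions $r_0,\dots,r_N$, the energy of the rod is $\mathcal E=\sum_j|r_j-r_{j-1}|_{x_j}^2$.

\begin{lemma}\label{lem:rod}
Write $(r_N-r_0)(x)=v+W(x-X)$.
Then $b\cdot v=b\cdot(r_N(Y)-r_0(X))$ and $\mathcal E\gtrsim(b\cdot v)^2/L$.
For given $r_0$ and $r_N$, the intermediate motions can be chosen so that
\[
\mathcal E\lesssim\frac{(b\cdot v)^2}{L}+\frac{|v|^2}{L^3}+\frac{|W|^2}{L}.
\]
\end{lemma}

Both lemmas are elementary and are proved in Appendix~\ref{app:disc}.

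\section{Lower bounds}\label{sec:lower}

\subsection{Barriers}

\begin{definition}
A weight $w$ is a \emph{barrier} if $w(\gamma)\ge|k|/(1+\diam\gamma)$ for every $k\in n\ZZ^d$ and every path $\gamma$ from a vertex $p$ to $p+k$.
\end{definition}

\begin{lemma}\label{lem:barrier}
Every design has a barrier with $\mean{w^2}\lesssim\CH I:I$, and one with $\mean{w^2}\lesssim G^+$.
If $K\le cG$, it has one with $\mean{w^2}\lesssim K$.
\end{lemma}

\begin{proof}
Let $w$ be the jumps of a minimizing family of strain $E$, and let $W_p=\nabla r_p$.
By \eqref{eq:family}, $r_{p+k}-r_p$ is the constant $(E-W_p)k$.
Write this difference as a sum along $\gamma$, evaluate at $p$, and multiply by $k$.
Since $k\cdot W_pk=0$,
\begin{equation}\label{eq:cycle}
|k\cdot Ek|\le|k|\,(1+\diam\gamma)\,w(\gamma).
\end{equation}
The choice $E=I$ gives the first barrier.
For an orthonormal basis $(E_a)$ of trace-free matrices, $\sum_a|k\cdot E_ak|\gtrsim|k|^2$.
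A multiple of the sum of the corresponding weights is the second barrier.

For the third, take $E=K\DH I$.
Then $\tr E=1$, $\CH E:E=K$ and, by the Cauchy--Schwarz inequality, $|\dev E|^2\le K/(2G)$.
If $K/G$ is small, $E\ge I/(2d)$, and $2d\,w$ is a barrier.
\end{proof}

A weight defines a path distance $\dist_w$ on the graph.
By subadditivity, the limit
\[
\|k\|_w=\lim_{j\to\infty}\frac1j\dist_w(p,p+jk),\qquad k\in n\ZZ^d,
\]
exists, does not depend on $p$, and is at most $\dist_w(p,p+k)$.
It extends to a seminorm on $\RR^d$, the stable norm of the periodic metric \cite{Bur92}.

\begin{lemma}\label{lem:dual}
Let $w$ be a weight and $H>0$.
If $\|ne_1\|_w\ge n/H$, then $G\lesssim H^2\mean{w^2}$.
If $\|k\|_w\ge|k|/H$ for all $k$, then $\CH\lesssim H^2\mean{w^2}\,\Id$.
\end{lemma}

\begin{proof}
Let $\xi\in\RR^d$ satisfy $\xi\cdot k\le\|k\|_w$ for all $k$.
Fix a vertex $p$ and put
\[
\theta(q)=\inf_{k\in n\ZZ^d}\bigl(\xi\cdot k+\dist_w(p+k,q)\bigr)\ge-\dist_w(p,q).
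\]
Then $\theta(q+k)=\theta(q)+\xi\cdot k$, and $\theta$ changes by at most $w$ across each edge.
For a unit vector $a$, let $E$ be the symmetric part of $a\otimes\xi$.
The motions $r_q(x)=\theta(q)a+(E-a\otimes\xi)x$ form a family of strain $E$, so $\CH E:E\lesssim\mean{w^2}$.

In the first case, the Hahn--Banach theorem provides such a $\xi$ with $|\xi|\ge1/H$.
We take $a\perp\xi$, so that $E$ is trace-free.
In the second case, we take $a=e_i$ and $\xi=e_j/H$ for all $i,j$.
\end{proof}

\subsection{The length of a lever}

Dilating a design by two does not change $\CH$.
In the presence of mirrors or of a quarter turn, we may therefore suppose that $n$ is even and that the mirrors are the planes $x_i\in\frac n2\ZZ$, or that the turn is centred at the origin.
The sum of the finitely many images of a barrier under these symmetries is an invariant barrier, with comparable $\mean{w^2}$.

In the case of a quarter turn, let $P$ be the group generated by the turn and by $n\ZZ^2$.
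Its rotation centres form the lattice $\frac n2\ZZ^2$, which the graph avoids.
The quotient $\RR^2/P$ is a sphere with three cone points.
The next lemma is proved in Appendix~\ref{app:arcs}.

\begin{lemma}\label{lem:log}
A path which visits no orbit of $P$ twice has diameter at most $A\,n\log n$.
\end{lemma}

\begin{proposition}\label{prop:norm}
Let $w$ be a barrier.
\begin{itemize}
\item[(i)] For every $k$, $\|k\|_w\gtrsim n^{-d}|k|$.
\item[(ii)] If $d=2$, then $\|ne_1\|_{w+t}\ge\sqrt{nt}$ for every constant $t>0$.
\item[(iii)] If the design and $w$ are invariant under all the mirrors $x_i\in\frac n2\ZZ$, then $\|ne_1\|_w\gtrsim1$.
\item[(iv)] If $d=2$ and the design and $w$ are invariant under $P$, then $\|ne_1\|_w\gtrsim1/\log n$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) A path with at least $n^d$ edges contains a non-trivial piece with at most $n^d$ edges whose ends differ by some $k'\in n\ZZ^d$.
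This piece weighs at least $|k'|/(1+n^d)$.
Remove it, translate the subsequent part by $-k'$, and repeat until fewer than $n^d$ edges remain.
It follows that a path from $p$ to $p+jk$ weighs at least $(j|k|-n^d)/(1+n^d)$.

(ii) A path from $p$ to $p+jne_1$ projects to a closed walk winding $j$ times around the cylinder $\RR^2/n\ZZ e_1$.
Decompose this walk into simple cycles and edges traversed back and forth.
A simple closed curve on a cylinder has winding number $0$ or $\pm1$, so at least $j$ of the cycles wind once.
If such a cycle has $L$ edges, its weight for $w+t$ is at least $n/(1+L)+tL\ge\sqrt{nt}$.

(iii) A path from $p$ to $p+jne_1$ crosses at least $2j-2$ slabs between consecutive mirrors orthogonal to $e_1$.
Consider one crossing, together with the two edges through its bounding mirrors.
Fold the part inside the slab into the box $[0,n/2]^d$ by reflections; this does not increase its weight.
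Now add its mirror image in $x_1=n/2$, and the edges joining its ends to their images in $x_1=0$ and $x_1=n/2$.
We obtain a path from some $q$ to $q+ne_1$, of diameter $\lesssim n$ and of at most twice the weight of the crossing.
So each crossing weighs $\gtrsim1$, and each edge belongs to at most two crossings.

(iv) Let $H\ge1$ be the bound in Lemma~\ref{lem:log}.
It suffices to show that $w(\gamma)\gtrsim1$ whenever the ends of $\gamma$ are at distance at least $10H$.
Stopping at the first exit from a disc and erasing loops, we may suppose that $\gamma$ is simple and that $\diam\gamma\lesssim H$.

Follow $\gamma$ from its first vertex until an orbit is visited twice, at $p$ and at $gp$, with $g\in P$ different from the identity.
This happens within distance $H+1$ of the start.
The piece from $p$ to $gp$ projects to a simple closed curve on the sphere, and one side of this curve contains at most one cone point.
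Hence $g$ is a rotation, of order two or four, and its centre $z_1$ is within $H+1$ of $p$.
The piece, followed by its image under $g$ if the order is four, joins $p$ to $h_1p$, where $h_1$ is the half turn about $z_1$.

From the other end of $\gamma$ we obtain in the same way a vertex $q$ and a half turn $h_2$ about $z_2$.
We have $|z_2-z_1|\ge10H-4(H+1)\ge2H$.
Concatenate the paths
\[
h_1p\to p\to q\to h_2q\to h_2p .
\]
The result has weight at most $6w(\gamma)$ and diameter $\lesssim H$, and its ends differ by $2(z_2-z_1)\in n\ZZ^2$.
Since $w$ is a barrier, $w(\gamma)\gtrsim1$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{th:space} and~\ref{th:plane}, and of Theorem~\ref{th:real}(c)]
By Lemma~\ref{lem:poisson}, we may suppose that $K\le cG$, and we must bound $K/G$ from below.
Take a barrier with $\mean{w^2}\lesssim K$, invariant if the design has one of the symmetries above.
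By (i), (iii) and (iv), Lemma~\ref{lem:dual} gives $G\lesssim H^2K$ with $H=n^d$, $H=n$ and $H=n\log n$, respectively.
By (ii), applied to $w+t$, it gives $G\lesssim(n/t)(K+t^2)$ in the plane.
The choice $t=\sqrt K$ yields $K/G\gtrsim Gn^{-2}$.

For a single design, Theorem~\ref{th:real}(c) follows from (i), the first two barriers of Lemma~\ref{lem:barrier}, and the second part of Lemma~\ref{lem:dual}.
It passes to superpositions by summation, because $G^+$ is comparable to the trace of $\CH$ on trace-free matrices, which is additive.
\end{proof}

\section{Optimal materials in space}\label{sec:space}

The proof of (i) shows what an optimal material must look like: its levers must be as long as the number of voxels in a cell allows.
Let $\mathcal T$ be the group of twelve rotations generated by $\mathrm{diag}(1,-1,-1)$ and the cyclic permutation of the axes.
The only symmetric matrices invariant under $\mathcal T$ are the multiples of $I$.

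\begin{proposition}\label{prop:space}
There are positive constants $M$, $m_0$, $c_0$, with $M$ an integer, such that the following holds.
Let $n$ be a multiple of $M$, let $m$ be an integer with $m_0\le m\le c_0n^2$, and put $\ell=mn$.
For any $\sigma_1,\dots,\sigma_6$ of norm at most one, there is a design of period $n$ such that
\begin{equation}\label{eq:two}
\ell\sum_a(\sigma_a:E)^2\;\lesssim\;n^3\,\CH E:E\;\lesssim\;\ell\sum_a(\sigma_a:E)^2+\frac{|E|^2}{\ell}.
\end{equation}
If the form $\sum_a(\sigma_a:E)^2$ is invariant under $\mathcal T$, the design can be chosen invariant too.
\end{proposition}

We first describe a truss which resists one strain only, and then a way of drawing very long trusses inside a small cell.

\subsection{A truss which carries one stress}

Let $s>0$ be a small absolute constant, let $|\sigma|\le1$ and $1\le t\le1+s$.
For $i=1,2,3$, let $f_i$ be a vector with $|f_i-e_{i+1}|\le s$, indices being taken cyclically.
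Define seven \emph{terminals} and seven forces by
\[
k_0=0,\qquad k_i=e_i,\qquad k_{-i}=-te_i,
\]
\[
F_0=-(f_1+f_2+f_3),\qquad F_i=\frac{tf_i+s\sigma e_i}{1+t},\qquad F_{-i}=\frac{f_i-s\sigma e_i}{1+t}.
\]
Then $\sum_jF_j=0$ and $\sum_jF_j\otimes k_j=s\sigma$.
Since $\sigma$ is symmetric,
\begin{equation}\label{eq:equil}
\sum_jF_j\cdot r(k_j)=0\quad\text{for every rigid motion }r,
\qquad \sum_jF_j\cdot Ek_j=s\,\sigma:E .
\end{equation}
The \emph{free nodes} are $y_0=F_0$, $y_i=k_i+F_i$ and $y_{-i}=k_{-i}-F_{-i}$.
The truss has $28$ bars: the seven segments $[k_j,y_j]$, and all the segments $[y_j,y_l]$.
We give each terminal the displacement $Ek_j$ and each free node a displacement $v_j$.
The \emph{elongation} of a bar is the component along the bar of the relative displacement of its ends.

\begin{lemma}\label{lem:truss}
For all choices of the $v_j$, some elongation has modulus $\gtrsim|\sigma:E|$.
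There is a choice with $|v_j|\lesssim|E|$ for which all elongations have modulus $\lesssim|\sigma:E|$.
\end{lemma}

\begin{proof}
For $s=0$ we have $y_0=-(1,1,1)$, $y_{\pm i}=\pm(e_i+\frac12e_{i+1})$ and $F_{\pm i}=\frac12e_{i+1}$.
All bars have positive length, and the free nodes span $\RR^3$ affinely.
For $r(x)=a+\omega\times x$, the six numbers $F_{\pm i}\cdot r(k_{\pm i})=\frac12(a_{i+1}\pm\omega_{i+2})$ determine $r$.
These properties persist, uniformly, for small $s$.
We now fix such an $s>0$.

Let $\eta$ be the largest modulus of an elongation.
The complete graph on an affinely spanning set is infinitesimally rigid, so $v_j=r(y_j)+O(\eta)$ for some rigid motion $r$.
The bar $[k_j,y_j]$ is parallel to $F_j$, whence $F_j\cdot(r(k_j)-Ek_j)=O(\eta)$.
Summing and using \eqref{eq:equil}, we get $|\sigma:E|\lesssim\eta$.

Conversely, choose $r$ so that $F_j\cdot r(k_j)=F_j\cdot Ek_j$ for the six indices $j\ne0$, and put $v_j=r(y_j)$.
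Then $|v_j|\lesssim|E|$, and only the bar $[k_0,y_0]$ changes length.
By \eqref{eq:equil}, $F_0\cdot r(k_0)=-s\,\sigma:E$.
\end{proof}

\begin{remark}
Building a tensor from interpenetrating structures of rank one is the method of \cite{MC95}.
Trusses which transmit a single system of forces appear in \cite{CS03,MS08}, and links between non-neighbouring cells are used in \cite{CKW21} to control waves.
The additional point here is that bars of length comparable to $n^3$ can be placed in a cell of side $n$, in a nearly straight position.
\end{remark}

\subsection{The scaffold}

Consider six copies of the graph of the truss, and identify all their terminals to a single node, the \emph{hub}.
In the symmetric case, take one copy of this graph for each element of $\mathcal T$, again with a common hub.
We call the nodes and the bars of this finite graph \emph{types}.

The \emph{scaffold} is an infinite graph with a vertex $(\beta,z)$ for each type $\beta$ and each cell $z\in\ZZ^3$.
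For each bar type $\beta$, the vertex $(\beta,z)$ is joined to the vertices $(\beta,z\pm e_i)$, and to $(\mu,z)$ whenever the node type $\mu$ is an end of $\beta$.
Each bar type thus has a cubic grid of its own.

Draw the scaffold in $\RR^3$ periodically, with polygonal edges and without crossings.
This is possible by general position.
In the symmetric case it can be done equivariantly, with the hubs at the points of $\ZZ^3$.
Indeed, the group generated by $\mathcal T$ and $\ZZ^3$ acts freely on the edges and on the other vertices.
Its action on $\RR^3$ is free outside a locally finite union of lines, so general position applies in the quotient of the complement, which is a three-dimensional manifold.
Dilate the drawing by an integer $M$ so large that edges with no common vertex are at distance greater than $4$.
The drawing and $M$ are now fixed, independently of $n$, $m$ and the $\sigma_a$.

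Let $\mathcal S$ be a connected subgraph invariant under $n\ZZ^3$.
The voxels which meet $\mathcal S$ form a design, because the voxels meeting a connected set are connected for adjacency.
For this design,
\begin{equation}\label{eq:scaffold}
n^3\,\CH E:E\asymp\min\sum|r_x-r_y|_x^2 .
\end{equation}
The sum is over the edges $xy$ of $\mathcal S$ in one period, and the minimum is over the families on $\mathcal S$ satisfying \eqref{eq:family}.

To see this, first take a family on the voxels, and give each vertex of $\mathcal S$ the motion of a voxel containing it.
The ends of an edge of $\mathcal S$ are joined by boundedly many voxels, so the new energy is bounded by a multiple of the old one.
Conversely, give each voxel the motion of an end of some edge of $\mathcal S$ which meets it.
Adjacent voxels then receive the motions of vertices at graph distance at most two.
All choices are made periodically, and \eqref{eq:scaffold} follows from Lemma~\ref{lem:disc}.

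\subsection{Winding the bars}

\begin{proof}[Proof of Proposition~\ref{prop:space}]
Take $t=1+1/m$, with $m_0\ge1/s$, and dilate the truss of each $\sigma_a$ by $\ell$.
The terminals become $0$, $\ell e_i$ and $-(\ell+n)e_i$.
They belong to $n\ZZ^3$ and generate this lattice.

Represent each node $X$ by the vertex of its type in a cell $z$ nearest to $X/M$.
Represent each bar by a monotone path in the grid of its type, joining the cells of its ends, followed at both ends by the edge leading to the node.
If the steps are taken in the order in which the segment crosses the grid planes, this path is a rod along the bar.
Let $\mathcal S$ be the union of these rods and of their translates by $n\ZZ^3$.
It is connected, since the terminals generate $n\ZZ^3$.

Rods of different types can meet only at their end nodes.
We claim that the $f_i$ can be chosen so that the path of each bar in its grid is disjoint from its own translates.
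Choose them independently and uniformly in their balls.
The vector $b$ of any bar of the undilated truss has the form $\kappa f_i+b'$ for some $i$, with $|\kappa|\ge1/3$ and $b'$ independent of $f_i$.
This is immediate from the definitions; for instance $y_i-y_{-i}=f_i+(1+t)e_i$.
So $b$ is bounded and has a bounded probability density.

Suppose that the path meets its translate by $nz$, with $z\in\ZZ^3\setminus\{0\}$.
Then $nz$ lies within a bounded distance of the segment $[-\ell b,\ell b]$.
Hence $|z|\lesssim m$, and the lines $\RR b$ and $\RR z$ make an angle $\lesssim1/(n|z|)$.
The probability that this happens for some bar and some $z$ is at most a constant times
\[
\sum_{0<|z|\lesssim m}\frac1{n^2|z|^2}\lesssim\frac m{n^2}\le c_0 .
\]
For small $c_0$ this proves the claim.
The sum in \eqref{eq:scaffold} is therefore the sum of the energies of the rods, and the motions inside different rods can be chosen independently.

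For the lower bound in \eqref{eq:two}, take any family of strain $E$ on $\mathcal S$.
Subtracting a constant, we may suppose that the motion of the hub in the cell $0$ vanishes at the origin.
Evaluate the motion of each node at the exact position of that node in the dilated truss.
By \eqref{eq:family}, the terminals receive the displacements $\ell Ek_j$.
By Lemma~\ref{lem:truss}, some bar of the $a$-th truss has an elongation of modulus $\gtrsim\ell|\sigma_a:E|$.
By Lemma~\ref{lem:rod}, its rod has energy $\gtrsim\ell(\sigma_a:E)^2$.

For the upper bound, give the hub at $k\in n\ZZ^3$ the translation $Ek$.
Give the free nodes the translations $\ell v_j$ from the second part of Lemma~\ref{lem:truss}.
By Lemma~\ref{lem:rod}, each rod of the $a$-th truss can be given an energy $\lesssim\ell(\sigma_a:E)^2+|E|^2/\ell$.

In the symmetric case we add to $\mathcal S$ its images under $\mathcal T$.
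They use different types, apart from the hub.
The same two estimates apply to the rotated trusses, and the form $\sum_a(\sigma_a:E)^2$ is merely multiplied by twelve.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:space}(b) and Theorem~\ref{th:real}(a)]
Take $m=\lfloor c_0n^2\rfloor$, so that $\ell\asymp n^3$.
Writing $\TT=\sum_a\sigma_a\otimes\sigma_a$, we get $\TT\lesssim\CH\lesssim\TT+n^{-6}\Id\le2\TT$ from \eqref{eq:two}.
This is Theorem~\ref{th:real}(a).

Next let $\sigma_1,\dots,\sigma_5$ be an orthonormal basis of trace-free matrices and $\sigma_6=0$, and use the symmetric design.
Then $G\gtrsim1$ and $K\lesssim n^{-6}$, and $\DH I$ is a multiple of $I$.
Lemma~\ref{lem:poisson} gives $1+\nu^*\lesssim n^{-6}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:real}(b)]
We may suppose $\epsi$ small.
Let $m=\lfloor c_1\epsi^2n^2\rfloor$ with $c_1$ small, and put $\gamma=m/n^2$.
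A large $A_\epsi$ forces $n$ to be large, so $\gamma\asymp c_1\epsi^2$.
Write $\TT=(\gamma/\epsi)\sum_a\sigma_a\otimes\sigma_a$ by the spectral theorem.
For large $A_\epsi$ we have $\gamma^{-2}n^{-6}\le|\sigma_a|^2\le1$.

Repeat the construction with a scaffold in which each of the six trusses has its own hub type.
This gives six designs which do not touch.
Their energies $Q_a(E)=\CH_aE:E$ satisfy
\[
\gamma(\sigma_a:E)^2\lesssim Q_a(E)\lesssim\gamma(\sigma_a:E)^2+\gamma^{-1}n^{-6}|E|^2 .
\]
Put $\alpha_a=Q_a(\sigma_a/|\sigma_a|^2)$, so that $\alpha_a\asymp\gamma$.
Splitting $E$ into its components parallel and orthogonal to $\sigma_a$, we find
\begin{equation}\label{eq:calib}
\bigl|\sqrt{Q_a(E)}-\sqrt{\alpha_a}\,|\sigma_a:E|\bigr|\lesssim\gamma^{-1/2}n^{-3}|E| .
\end{equation}

Take $j_a=\lceil\gamma/(\epsi\alpha_a)\rceil\lesssim1/\epsi$ copies of the $a$-th design, translated by independent uniform elements of $M\ZZ^3/n\ZZ^3$.
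Two copies touch only if their subgraphs share a vertex.
This requires that they be copies of the same design and that their relative shift lie, modulo $n\ZZ^3$, within a bounded distance of one of boundedly many segments of length $\lesssim\ell$.
The probability is $\lesssim\ell/n^3=\gamma$ for each pair, and $\lesssim\gamma/\epsi^2$ in all.
For small $c_1$, some choice therefore yields a superposition.

Its energy is exactly $\sum_aj_aQ_a$, and $j_a\alpha_a=(1+O(\epsi))\gamma/\epsi$.
By \eqref{eq:calib},
\[
\sqrt{\CH E:E}=(1+O(\epsi))\sqrt{\TT E:E}+O\bigl((\epsi\gamma)^{-1/2}n^{-3}|E|\bigr).
\]
For large $A_\epsi$, the last term is at most $\epsi\sqrt{\TT E:E}$.
It remains to replace $\epsi$ by a small multiple of itself.
\end{proof}

\section{Optimal materials in the plane}\label{sec:plane}

We start from the mechanism of rotating squares \cite{GE00}, and move its hinges far away from the centres of the bodies.
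Each hinge is a fan of thin spokes pointing at a pivot, as in \cite{Che26}.

\subsection{The labyrinth}

Identify $\RR^2$ with $\mathbb C$, and let $P_1$ be the group generated by $\ZZ^2$ and multiplication by $\ii$.
Put $\zeta=(1+\ii)/2$ and $h=\zeta/2$, and let $\rho>0$ be small.
The body $\mathcal A$ is the broken line through $0$, $h-\rho(1+\ii)$ and $h-\rho$, together with its images under the quarter turns about $0$.
The body $\mathcal B$ is the segment $[\zeta,h]$, together with its images under the quarter turns about $\zeta$.
The translates of $\mathcal A$ and $\mathcal B$ by $\ZZ^2$ are pairwise disjoint, and $P_1$ permutes them.

Choose a smooth path from $h$ to $h+1-\ii$ which avoids the rotation centres.
If $\rho$ is small, the disc of radius $4\rho$ about each point of the path is disjoint from its images under $P_1$.
Take a time-dependent vector field, supported in this moving disc and equal to the velocity of the path on the concentric disc of radius $2\rho$, and extend it equivariantly.
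Its flow gives a diffeomorphism $f$ which commutes with $P_1$ and is the translation by $1-\ii$ on the disc $\Delta=\{|x-h|\le2\rho\}$.
Let $\lambda>1$ be a Lipschitz constant of $f$ and of $f^{-1}$.

Let $n$ be a power of two, let $m\ge1$, and put $\Phi=n\,f^{\circ m}$, where $f^{\circ m}$ is the $m$-th iterate.
On $\Delta$, the map $\Phi$ is a dilation by $n$ followed by a translation.
It sends $h$ to the \emph{pivot}
\[
Z=n\bigl(h+m(1-\ii)\bigr)=n\zeta\,(\tfrac12-2m\ii).
\]
The images of distinct bodies are at distance $\gtrsim n\lambda^{-m}$.
Let $\tau$ be the largest power of two below $c_2n\lambda^{-m}$, with $c_2$ small, and suppose $\tau\ge2$.
Replace the image of each body by the union of the squares of the grid $\tau\ZZ^2$ which lie at distance at most $\tau$ from it.
We call these squares \emph{blocks}.
The thickened bodies are connected and do not touch.
Being disjoint from its translates, each has at most $(n/\tau)^2$ blocks.

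Let $2\le J\le\tau$.
For $J$ equally spaced values $t\in[0,1]$, including $0$ and $1$, add a monotone rod of voxels along the segment
\[
\{\,Z-s(1+\ii t):\ \tau/2\le s\le\rho n\,\}.
\]
These \emph{spokes} join the thickened $\mathcal B$ to the thickened $\mathcal A$.
Each voxel belongs to boundedly many of them.
For small $c_2$, their middle parts $\rho n/2\le s\le3\rho n/4$ touch neither the bodies nor the other spokes.
Adding the images of the spokes under $P$, we obtain a design of period $n$ invariant under a quarter turn.

\subsection{Estimates of the moduli}

\begin{proposition}\label{prop:plane}
This design satisfies
\[
K\lesssim\frac{J}{m^2n^3},\qquad \frac1G\lesssim\frac nJ+\Bigl(\frac n\tau\Bigr)^6 .
\]
\end{proposition}

\begin{proof}
For the first estimate take $E=I$ and $\omega=1/(4m)$.
Give the two thickened bodies the motions
\[
r_{\mathcal A}(x)=\ii\omega x,\qquad r_{\mathcal B}(x)=n\zeta-\ii\omega(x-n\zeta),
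\]
and extend by \eqref{eq:family}.
Both motions take the value $n\zeta(1+\ii\omega)/2$ at $Z$, so they differ by a rotation of angle $2\omega$ about the pivot.
By symmetry the same holds at the other three hinges of a period.
Let the inner and outer parts of each spoke move with the body to which they are attached.
To the middle part apply Lemma~\ref{lem:rod}, with $b\cdot v=0$, $|v|\lesssim n/m$ and $|W|\lesssim1/m$.
Each of the $4J$ spokes has energy $\lesssim1/(m^2n)$, and the bound on $K$ follows from Lemma~\ref{lem:disc}.

For the second estimate, let $u$ be any admissible displacement for a strain $E$, and let $\eta^2$ be the integral of $|e(u)|^2$ over one period.
By Korn's inequality, each block $Q$ has a rigid motion $R_Q$ such that
\[
\tau^{-1}\|u-R_Q\|_{L^2(Q)}+\|\nabla(u-R_Q)\|_{L^2(Q)}\lesssim\|e(u)\|_{L^2(Q)} .
\]
By the trace inequality, for each row or column $S$ of voxels of $Q$,
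\begin{equation}\label{eq:trace}
\int_S|u-R_Q|^2\lesssim\tau\int_Q|e(u)|^2 .
\end{equation}
For adjacent blocks, Korn's inequality on their union gives $|R_Q-R_{Q'}|\lesssim\|e(u)\|_{L^2(Q\cup Q')}$ there.
A thickened body has diameter $\lesssim\tau(n/\tau)^2$, so this difference is at most a constant times $(n/\tau)^2$ larger anywhere on the body.
Fix one block in each of the two bodies, with motions $R_{\mathcal A}$ and $R_{\mathcal B}$, and extend by \eqref{eq:family}.
Summing along a chain of at most $(n/\tau)^2$ blocks, we see that each $R_Q$ differs from the motion of its body by $O((n/\tau)^3\eta)$ on that body.

Let $\delta_0=R_{\mathcal B}(Z)-R_{\mathcal A}(Z)$, and let $b_t$ be the direction of a spoke.
The component along $b_t$ of a rigid motion is constant on the line of the spoke, which passes through $Z$.
So $b_t\cdot\delta_0$ is, up to sign, the elongation of the spoke, plus the errors made at its two ends in replacing the projection $r_p$ of $u$ by the motion of the body.
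The ends of the spokes lie in two columns of voxels.
Lemmas~\ref{lem:disc} and~\ref{lem:rod}, the bound \eqref{eq:trace} and the chain estimate give
\[
J|\delta_0|^2\lesssim\sum_t(b_t\cdot\delta_0)^2\lesssim\bigl(n+\tau+J(n/\tau)^6\bigr)\eta^2 .
\]

The same bound holds for the mismatch $\delta_j$ at the pivot $\ii^jZ$, for $j=0,\dots,3$.
This pivot joins $\mathcal A$ to the translate of $\mathcal B$ centred at $n\ii^j\zeta$.
By \eqref{eq:family},
\[
\delta_j=a+\ii^ja'+nE(\ii^j\zeta),
\]
with $a,a'\in\mathbb C$ independent of $j$.
Write $Ex=\alpha x+\beta\bar x$, so that $|\dev E|=\sqrt2\,|\beta|$.
Then $\sum_j\ii^j\delta_j=4n\beta\bar\zeta$, and hence
\[
|\dev E|^2\lesssim\bigl(n/J+(n/\tau)^6\bigr)\,n^{-2}\eta^2 .
\]
Taking the infimum over $u$ completes the proof.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{th:plane}]
By symmetry $\DH I$ is a multiple of $I$, so $1+\nu^*\lesssim K/G$.
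For (a), take $m=1$ and $J=\tau\asymp n$.
Then $G\gtrsim1$ and $K\lesssim n^{-2}$.
For (b), take $J=2$ and $m=\lfloor\log n/(6\log\lambda)\rfloor$, so that $(n/\tau)^6\lesssim n$.
Then $G\gtrsim1/n$ and $K\lesssim n^{-3}(\log n)^{-2}$.
\end{proof}

\section{Conclusions and future development}\label{sec:concl}

In space, the minimax Poisson ratio at resolution $n$ exceeds $-1$ by a quantity of exact order $n^{-6}$.
Imposing three mirror planes on the cell loses at least a factor of order $n^4$.
In the plane, a design can improve on the order $n^{-2}$ only by giving up shear stiffness, and under quarter-turn symmetry the best possible gain is of order $(\log n)^2$.

These are asymptotic statements in linear elasticity.
We have not estimated the constants, and buckling and contact are ignored.
The rods of Section~\ref{sec:space} span about $n^2$ cells, so the homogenized tensor can be expected to describe only samples larger than that.

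For planar designs with no assumption on symmetry or stiffness, we have not found the exact order.
Proposition~\ref{prop:norm}(i) and Theorem~\ref{th:plane}(b) place it between $n^{-4}$ and $(n\log n)^{-2}$.
It would also be interesting to obtain Theorem~\ref{th:real}(b) with a single connected design.

\appendix

\section{The discrete model}\label{app:disc}

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
The projections $r_p$ of an admissible $u$ satisfy \eqref{eq:family}.
By Korn's inequality on the box $p\cup q$, the field $u$ is within $A\|e(u)\|_{L^2(p\cup q)}$ of one rigid motion in $L^2$, and so are $r_p$ and $r_q$ on their voxels.
This bounds the jumps and proves one inequality.

Conversely, let a family be given.
At each $z\in\ZZ^d$, divide the voxels of the design which contain $z$ into classes connected by adjacency.
Choose a representative of each class, periodically, and let $p(z)$ be the representative of the class of $p$.
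On the voxel $p$ put $u=\sum_z\varphi_z\,r_{p(z)}$, where $\varphi_z$ is the multilinear nodal function of the vertex $z$.
Adjacent voxels are in the same class at each vertex of their common face, so $u$ is admissible.
On $p$, the strain $e(u)$ is the symmetric part of $\sum_z(r_{p(z)}-r_p)\otimes\nabla\varphi_z$.
It is bounded by the jumps among the voxels touching $p$, which proves the other inequality.

The discrete problem is finite-dimensional, so its minimum is attained.
If all jumps vanish, all the $r_p$ coincide by connectedness, and \eqref{eq:family} forces $E=0$.
Hence $\CH$ is positive definite.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rod}]
For a rigid motion $r$, the number $b\cdot r(x)$ is constant on the line $XY$.
This gives the identity.
It also gives $|b\cdot(r_j-r_{j-1})(X)|\lesssim|r_j-r_{j-1}|_{x_j}$, and the lower bound follows by summation.

Put $y_j=X+\frac jN(Y-X)$.
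Divide $\{1,\dots,N\}$ into a first and a second half, and let $y'$, $y''$ be the means of the $y_j$ over them; then $|y''-y'|=L/2$.
Choose a skew-symmetric $W''$ with
\[
W''(y'-y'')=v-(b\cdot v)b+W(y'-X),\qquad |W''|\lesssim|W|+|v|/L .
\]
This is possible because the right-hand side of the equation is orthogonal to $b$.
With $W'=W-W''$,
\[
(r_N-r_0)(x)=(b\cdot v)b+W'(x-y')+W''(x-y'').
\]
Share the first term equally among all the steps.
Share the second among the steps of the first half, as equal multiples of $W'(x-y_j)$, and the third likewise among those of the second half.
Each jump is then $\lesssim(|b\cdot v|+|W|+|v|/L)/L$.
\end{proof}

\section{Arcs on a sphere with four marked points}\label{app:arcs}

We use the following standard facts; see \cite[Sections 2.2.2 and 2.2.5]{FM12}.
On a sphere with three marked points, a simple arc joining two of them is unique up to isotopy.
On a sphere with four marked points, the isotopy classes of simple arcs from one given marked point to any other are indexed by the slopes $p/q\in\mathbb Q\cup\{\infty\}$.
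For two such arcs put $N=|pq'-p'q|$.
The boundaries of their thin neighbourhoods have geometric intersection number $2N$.
If $N=1$, the arcs are called neighbours; they can be drawn disjoint except at their origin, and they end at different points.
By Euclid's algorithm, any two slopes are linked by a chain of $O(\log(2+N))$ successive neighbours.
This is the simplest case of the logarithmic bound on distances in the curve complex \cite{Hem01}.

\begin{proof}[Proof of Lemma~\ref{lem:log}]
The path $\gamma$ has at most $n^2$ vertices and projects to a simple arc on the sphere $\RR^2/P$.
Fix a vertex $x$ of $\gamma$, and mark its image and the three cone points.
A simple arc from the image of $x$ to a cone point lifts to an arc from $x$ to a rotation centre, and this centre depends only on the slope.

The union of two neighbouring arcs is a simple arc between two cone points.
It is isotopic, on the sphere with only the cone points marked, to the image of a straight segment of length at most $n$.
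So the centres corresponding to neighbouring slopes are at distance at most $n$.

Choose a point $y$ of $\gamma$ and a rotation centre $O$ with $|y-O|$ as small as possible.
Along $[y,O]$, the distance to the set of centres decreases strictly from its minimum over $\gamma$.
As this distance is invariant under $P$, the part of $\gamma$ from $x$ to $y$, followed by $[y,O]$, projects to a simple arc.
A shortest segment from $x$ to a rotation centre $O'$ also projects to a simple arc.

These two arcs consist of $O(n^2)$ and $O(n)$ segments of length at most one.
After a small perturbation they cross $O(n^3)$ times on the sphere, so $N\lesssim n^3$.
Hence $|O-O'|\lesssim n\log n$, and so $|x-O|\lesssim n\log n$.
Since $O$ does not depend on $x$, the lemma follows.
\end{proof}

\end{document}
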